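\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seq}{^{(s)}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\tr}{\operatorname{tr}}
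\newcommand{\muL}{\mu_{\mathrm{L}}}
\newcommand{\muH}{\mu_{\mathrm{H}}}

\title{The QED limit of Markovian many-server systems\\ with customer slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under customer slowdown, customers who meet congestion take longer to serve. We study a Markovian $s$-server system in which a customer's service rate is set by the number of customers found on arrival, in the Quality-and-Efficiency-Driven (QED) regime with service rates that differ by $O(1/\sqrt{s})$. For threshold slowdown, Selen, Adan, Kulkarni and van Leeuwaarden bounded the delay probability asymptotically and left the stochastic-process limit open. We prove convergence to a degenerate two-dimensional diffusion for every bounded measurable slowdown profile, with or without exponential abandonments. If the square-root safety margin at the lowest service rate is positive, or if customers abandon, then the diffusion approximates the stationary number of customers with total variation error $O(1/\sqrt{s})$, uniformly in the profile. Under the same condition, we expand the delay probability of the threshold system to all orders in $1/\sqrt{s}$. For the stable threshold system without abandonments, we show that the total variation rate is sharp, and we obtain the limiting delay probability as a superexponentially convergent limit of ratios of explicit determinants.
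\end{abstract}


\section{Introduction}\label{sec:intro}

A patient who has to wait for an intensive care bed tends to occupy that bed for longer \cite{Chan}. The longer stay makes it more likely that later patients wait too, so congestion feeds on itself. Selen, Adan, Kulkarni and van Leeuwaarden \cite{Selen} call this the \emph{snowball effect} of customer slowdown, and they demonstrate that it can seriously degrade a heavily loaded system.

Large systems without slowdown are commonly dimensioned with the theorem of Halfin and Whitt \cite{HalfinWhitt}. If an $M/M/s$ system has load $1-\beta/\sqrt{s}$ with $\beta>0$, then its delay probability tends to
\begin{equation}
\HW(\beta)=\Bigl(1+\beta\,\frac{\Phi(\beta)}{\phi(\beta)}\Bigr)^{-1},
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function. This paper establishes the counterpart of that theorem under customer slowdown, together with its rate of convergence.

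\subsection{From a threshold to a general slowdown system}

In the \emph{threshold system} of \cite{Selen}, customers arrive at $s$ servers according to a Poisson process of rate $\lambda$. Service times are exponential, with rate $\muH$ for a customer who finds a free server and rate $\muL<\muH$ for one who has to wait. The QED scaling proposed there is
\begin{equation}\label{eq:qed}
\lambda=s\muL(1-\beta/\sqrt{s}),\qquad \muH=\muL(1+\gamma/\sqrt{s}),
\end{equation}
with $\beta,\gamma>0$. Write $W\seq$ for the stationary waiting time. By a comparison with two $M/M/s$ systems, \cite[Corollary~5.6]{Selen} yields
\begin{equation}\label{eq:old}
\HW(\beta+\gamma)\le\liminf_{s\to\infty}\Prob(W\seq>0)\le\limsup_{s\to\infty}\Prob(W\seq>0)\le\HW(\beta).
\end{equation}
That corollary is phrased in terms of a limit, whose existence is supported numerically but does not follow from the comparison. The existence and the form of a stochastic-process limit are posed as an open problem in \cite[Section~2.3]{Selen}.

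We solve this problem, prove that the limit in \eqref{eq:old} exists, and determine its value. The process limit and the stationary error bound cover the general model outlined in \cite[Section~1.1]{Selen}, where a customer who finds $n$ others is served at rate $\mu(n)$. We allow any $\mu(\cdot)$ with values in $[\muL,\muH]$, and waiting customers may abandon. The state of this system is the list of the service rates of all customers present, yet its limit has only two dimensions.

\subsection{On the relation with earlier work}

Exact results for multi-server systems with customer slowdown concern a fixed number of servers. Brill and Posner \cite{BrillPosner} solve the threshold system with two servers, and \cite{Selen} gives an algorithm for any $s$. D'Auria et al.\ \cite{DAuria} find the waiting-time distribution when the service rate changes at a positive waiting-time threshold. Chan et al.\ \cite{Chan} derive workload bounds and approximations.

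Many-server limits are known for related mechanisms. Dong et al.\ \cite{Dong} study operator slowdown, where all service rates react instantly to the present congestion, so that the number of customers is a birth--death process. Yu and Perry \cite{YuPerry,PerryYu} treat dependent service and patience times. The recent paper \cite{PerryYu} is close to ours in spirit: it obtains a limit equation with fading memory, characterizes its ergodicity, and proves an interchange of limits. There the dependence on congestion arises through abandonments, and the model does not include the threshold system.

Several of our tools are borrowed. We remove a discontinuous drift by a transformation of Zvonkin's type \cite{Zvonkin}. The ergodicity proof combines the weighted norms of Hairer and Mattingly \cite{HM} with the Girsanov arguments for equations with memory of \cite{BakhtinMattingly,HMS}. The error bound uses the generator comparison, or Stein's method, developed for queues in \cite{Gurvich,BD,BDF}. What has to be supplied here is regularity for the Poisson equation of a diffusion with degenerate noise and merely measurable drift. Higher-order QED approximations for birth--death models appear in \cite{JLZ,JLS,BDFang}, and expansions of stationary errors through Poisson equations go back at least to Talay and Tubaro \cite{TalayTubaro}. Finally, our determinant formula matches exact solutions along a boundary, an idea known in numerical analysis as the Trefftz method.

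\subsection{Structure of the paper}

Section~\ref{sec:features} describes the results and their meaning. The model is specified in Section~\ref{sec:model}, and the process limit is proved in Section~\ref{sec:process}. Section~\ref{sec:stationary} treats the stationary distribution, and Section~\ref{sec:delay} determines the limiting delay probability. Section~\ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.


\section{Key features of slowdown systems in the QED regime}\label{sec:features}

We measure time so that $\muL=1$ and write $\delta\ge0$ for the abandonment rate. A \emph{profile} $g\colon\R\to[0,1]$ describes the slowdown: a customer who finds about $s+x\sqrt{s}$ others is served at rate about $1+\gamma g(x)/\sqrt{s}$. The threshold system has $g(x)=\ind{x<0}$.

\subsection{The snowball effect as a fading memory}

Theorem~\ref{thm:process} shows that the number of customers, centered by $s$ and divided by $\sqrt{s}$, converges to the first component of
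\begin{equation}\label{eq:sde}
\mathrm{d}D_t=b(D_t,Z_t)\dd t+\sqrt{2}\dd B_t,\qquad \mathrm{d}Z_t=\bigl(g(D_t)-Z_t\bigr)\dd t.
\end{equation}
Here $B$ is a standard Brownian motion and, with $x^\pm=\max(\pm x,0)$,
\begin{equation}
b(x,z)=x^--\delta x^+-\beta-\gamma z.
\end{equation}
In the threshold system, $Z_t$ is the fraction of servers that hold a non-delayed customer. The second equation integrates to
\begin{equation}\label{eq:memory}
Z_t=\e^{-t}Z_0+\int_0^t\e^{-(t-r)}g(D_r)\dd r.
\end{equation}
The system thus runs with a random safety margin $\beta+\gamma Z_t$. Under threshold slowdown, this margin decays toward $\beta$ while a queue is present and recovers toward $\beta+\gamma$ while servers are idle.

\subsection{Accuracy for finite systems}

Suppose that $\beta>0$ or $\delta>0$. Then \eqref{eq:sde} has a unique stationary distribution, the law of a pair $(D_\infty,Z_\infty)$. By Theorem~\ref{thm:tv}, for large $s$ the stationary number of customers is within $C/\sqrt{s}$ of $\lfloor s+\sqrt{s}D_\infty\rfloor$ in total variation, with one constant $C=C(\beta,\gamma,\delta)$ for all profiles. For the threshold system, Theorem~\ref{thm:expansion} gives, for every $n$,
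\begin{equation}\label{eq:expansion}
\Prob(W\seq>0)=P+\frac{P_1}{s^{1/2}}+\dots+\frac{P_n}{s^{n/2}}+O\bigl(s^{-(n+1)/2}\bigr),\qquad P=\Prob(D_\infty>0).
\end{equation}

\subsection{The limiting delay probability}

Consider the setting of \eqref{eq:old}, that is, the threshold system with $\delta=0$ and $\beta,\gamma>0$. Neither bound is attained: Corollary~\ref{cor:density} shows that $\HW(\beta+\gamma)<P<\HW(\beta)$. Theorem~\ref{thm:formula} gives the value of $P$. It is the limit of a ratio of two determinants of order $2N+2$, whose entries are integrals of elementary functions, and the error of the $N$th ratio is at most $(C\log N/\sqrt{N})^N$.

\subsection{Insights}

In the QED regime, the past of a slowdown system acts on its future through a single number, the exponentially weighted average \eqref{eq:memory}. This memory lasts for about one service time. It therefore moves on the same time scale as the queue, and it neither averages out nor becomes a function of the present queue length. The averaging in \eqref{eq:memory} also explains why an abrupt threshold does not worsen the order of the approximation error.


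\section{Model description}\label{sec:model}

Fix $\beta\in\R$, $\gamma\ge0$, $\delta\ge0$ and a Borel function $g\colon\R\to[0,1]$. Let $s>\max(1,\beta^2)$ and $\eps=1/\sqrt{s}$. For a function $h$ of $x$, and possibly of a second variable, write $h_\eps(x)=\eps^{-1}\int_x^{x+\eps}h(y)\dd y$.

Customers arrive according to a Poisson process of rate $\lambda$ and are served by $s$ servers in order of arrival. A customer who finds $n$ others has an exponential service time of rate $\mu(n)$, where
\begin{equation}\label{eq:rates}
\lambda=s(1-\beta\eps),\qquad \mu(n)=1+\gamma\eps\,g_\eps\bigl((n-s)\eps\bigr).
\end{equation}
Each waiting customer abandons at rate $\delta$. For $g(x)=\ind{x<0}$ and $\delta=0$, this is exactly the threshold system under \eqref{eq:qed}. For given $s$, every function $\mu(\cdot)$ with values in $[1,1+\gamma\eps]$ has the form \eqref{eq:rates}, with $g$ constant on the cells $[j\eps,(j+1)\eps)$.

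We call $g_\eps((n-s)\eps)\in[0,1]$ the \emph{mark} of the customer. The ordered list of the marks of the customers present is a Markov chain, whose generator we denote by $\cA$. Let $X\seq_t$ be the number of customers present and $Y\seq_t$ the sum of their marks, and put
\begin{equation}
D\seq_t=\frac{X\seq_t-s}{\sqrt{s}},\qquad Z\seq_t=\frac{Y\seq_t}{s}.
\end{equation}
Note that $0\le Z\seq_t\le1+\eps D\seq_t$. In the threshold system, $Y\seq_t$ counts the non-delayed customers.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $(\beta,\gamma,\delta)$, but not on $g$ or $s$.

\begin{lemma}\label{lem:local}
Consider any state with $(D\seq,Z\seq)=(x,z)$, and let $d$ be its total departure rate. Each transition changes $x$ by $\pm\eps$ and $z$ by at most $\eps^2$. Moreover,
\[
\cA D\seq=\eps(\lambda-d)=b(x,z)+O(\eps x^+),\qquad \cA Z\seq=g_\eps(x)-z+O\bigl(\eps(1+x^+)\bigr).
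\]
\end{lemma}

\begin{proof}
Let $\xi_i$ be the marks of the customers in service and $z'=s^{-1}\sum_i\xi_i$. There are $s\eps x^+$ waiting customers, so $0\le z-z'\le\eps x^+$. The claims follow from
\begin{align}
d&=s(1-\eps x^-+\gamma\eps z'+\delta\eps x^+),\label{eq:d}\\
\cA Z\seq&=(1-\beta\eps)g_\eps(x)-s^{-1}\textstyle\sum_i\xi_i(1+\gamma\eps\xi_i)-\delta(z-z'),\label{eq:zdrift}
\end{align}
and the fact that marks lie in $[0,1]$.
\end{proof}

All stationary results assume that
\begin{equation}\label{eq:stable}
\beta>0\quad\text{or}\quad\delta>0.
\end{equation}
A subscript $\infty$ indicates a stationary random variable. Since Poisson arrivals see time averages, $\Prob(W\seq>0)=\Prob(X\seq_\infty\ge s)$.

\begin{lemma}\label{lem:moments}
Under \eqref{eq:stable} there are $\eta_0>0$ and $s_0$, independent of $g$, such that for $s\ge s_0$ the system has a unique stationary distribution and $\E[\exp(2\eta_0|D\seq_\infty|)]\le C$.
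\end{lemma}

\begin{proof}
With $n$ customers present, the departure rate lies between $d_n=\min(n,s)+\delta(n-s)^+$ and $(1+\gamma\eps)d_n$. Hence $X\seq$ can be coupled below the birth--death process with rates $\lambda$ and $d_n$, which is ergodic. The empty state is therefore reached in finite mean time from every state, and there is a unique stationary distribution.

Put $p_n=\Prob(X\seq_\infty=n)$. Balancing the flow between levels gives $d_np_n\le\lambda p_{n-1}\le(1+\gamma\eps)d_np_n$. By \eqref{eq:stable} there are $x_0$ and $c$ such that, for large $s$, we have $p_n\le(1-c\eps)p_{n-1}$ if $(n-s)\eps\ge x_0$, and $p_{n-1}\le(1-c\eps)p_n$ if $(n-s)\eps\le-x_0$. Summing over $n$ shows that the tail probabilities decay by the same factor. Thus $\Prob(|D\seq_\infty|>y)\le C\e^{-cy}$.
\end{proof}


\section{The stochastic-process limit}\label{sec:process}

We use the following special case of \cite[Chapter~7, Theorem~4.1]{EK}. Consider a diffusion in $\R^2$ with continuous coefficients and a well-posed martingale problem, and a sequence of $\R^2$-valued functions of Markov chains whose initial laws converge. Suppose that, uniformly over the states mapped into any bounded set, the jump sizes tend to zero and the drift and covariance rates differ by $o(1)$ from the coefficients of the diffusion. Then the processes converge weakly to the diffusion.

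\begin{theorem}\label{thm:process}
Let $\beta\in\R$, $\gamma,\delta\ge0$, and let $g\colon\R\to[0,1]$ be Borel.
\begin{enumerate}
\item[\textup{(i)}] For every initial point, \eqref{eq:sde} has a pathwise unique strong solution. It is a Markov process whose semigroup preserves bounded continuous functions.
\item[\textup{(ii)}] If $(D\seq_0,Z\seq_0)$ converges in distribution to $(D_0,Z_0)$, then $(D\seq,Z\seq)$ converges in distribution to $(D,Z)$ in the Skorokhod space of $\R^2$-valued paths on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $G(x)=\int_0^x\int_0^yg(w)\dd w\dd y$, so that $G'$ is Lipschitz. For a continuous semimartingale $D$ with quadratic variation $2t$, the It\^o--Tanaka and occupation time formulas give $\mathrm{d}G(D_t)=G'(D_t)\dd D_t+g(D_t)\dd t$. With $U=Z-G(D)$, equation \eqref{eq:sde} is therefore equivalent to
\begin{equation}\label{eq:zvonkin}
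\begin{aligned}
\mathrm{d}D_t&=b(D_t,Z_t)\dd t+\sqrt2\dd B_t,\\
\mathrm{d}U_t&=-\bigl(Z_t+G'(D_t)b(D_t,Z_t)\bigr)\dd t-\sqrt2\,G'(D_t)\dd B_t,
\end{aligned}
\end{equation}
where $Z$ stands for $U+G(D)$. These coefficients are locally Lipschitz in $(D,U)$. There is no explosion, because $Z$ is bounded by \eqref{eq:memory} and $b$ grows linearly. The claims now follow from the standard theory of such equations.

(ii) Define $G\seq$ on $\eps\Z$ by $G\seq(0)=0$ and $G\seq(x)-G\seq(x-\eps)=\eps G'(x)$. Then $G\seq-G\to0$ uniformly on bounded sets. Since $G'(x+\eps)-G'(x)=\eps g_\eps(x)$, Lemma~\ref{lem:local} gives, uniformly for bounded $x$,
\begin{align*}
\cA\,G\seq(D\seq)&=\lambda\eps G'(x+\eps)-d\eps G'(x)\\
&=\lambda\eps^2g_\eps(x)+\eps(\lambda-d)G'(x)=g_\eps(x)+b(x,z)G'(x)+O(\eps).
\end{align*}
So $g_\eps$ cancels in the drift of $U\seq=Z\seq-G\seq(D\seq)$, which equals $-z-G'(x)b(x,z)+O(\eps)$. The jumps of $(D\seq,U\seq)$ are $\pm\eps(1,-G'(x))+O(\eps^2)$, and their total rate is $2\eps^{-2}(1+O(\eps))$. The drift and covariance rates thus converge to those of \eqref{eq:zvonkin}, and $(D\seq,U\seq)$ converges to $(D,U)$. Adding $G\seq(D\seq)$ to the second component finishes the proof.
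\end{proof}


\section{Approximating the stationary distribution}\label{sec:stationary}

We assume \eqref{eq:stable} from now on.

\subsection{Ergodicity and the Poisson equation}

Because $Z\seq$ can slightly exceed one, we study the diffusion on the strip $\R\times[0,2]$, which it never leaves. Let $T_t$ be its semigroup and
\[
\cL f=f_{xx}+b(x,z)f_x+(g(x)-z)f_z
\]
its generator. By \eqref{eq:stable} there is $c_0>0$ with $b(x,z)\operatorname{sgn}(x)\le-c_0$ for large $|x|$. Decrease $\eta_0$ so that $\eta_0\le c_0/4$, take $\eta\in(0,\eta_0]$, and put $V(x)=\cosh(\eta x)$. Both $V$ and $\cosh(2\eta x)$ satisfy an inequality $\cL F\le-cF+C$. Hence, for some $K>0$ and all $t\ge0$,
\begin{equation}\label{eq:lyap}
T_tV\le\e^{-ct}V+K,\qquad T_t(V^2)\le CV^2.
\end{equation}
Let $\cH_\eta$ consist of the Borel functions $h$ on the strip that are smooth in $z$ and satisfy
\[
\|h\|_k=\max_{j\le k}\,\sup_{x,z}\frac{|\partial_z^jh(x,z)|}{V(x)}<\infty\qquad\text{for all }k\ge0.
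\]
No regularity in $x$ is required. Constants may now also depend on $\eta$ and $k$.

The source of all regularity is that, for a given path of $D$, the right-hand side of \eqref{eq:memory} is affine in $Z_0$. Replacing $Z_t$ by $Z_t+w\e^{-t}$ preserves the second equation in \eqref{eq:sde} and changes the drift in the first by $-\gamma w\e^{-t}$. Girsanov's theorem and uniqueness in law give
\begin{equation}\label{eq:girsanov}
T_th(x,z+w)=\E_{x,z}\bigl[h(D_t,Z_t+w\e^{-t})\,\cE_t(w)\bigr],\qquad \cE_t(w)=\e^{wM_t-w^2\sigma_t^2/2},
\end{equation}
where $M_t=-(\gamma/\sqrt2)\int_0^t\e^{-r}\dd B_r$ is Gaussian with variance $\sigma_t^2=\gamma^2(1-\e^{-2t})/4$. The same density applies to functionals of the path of $D$ on $[0,t]$. Thus we can differentiate in $z$ without differentiating $g$, and $\sigma_t^2$ stays bounded as $t\to\infty$.

The next two lemmas are proved in Appendices~\ref{app:mixing} and~\ref{app:poisson}.

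\begin{lemma}\label{lem:mixing}
The diffusion has a unique stationary distribution $\pi$. It is concentrated on $\R\times[0,1]$ and satisfies $\pi(V)\le K$. For $h\in\cH_\eta$ and $k\ge1$,
\[
\|T_th-\pi(h)\|_k\le C\e^{-ct}\|h\|_k .
\]
\end{lemma}

\begin{lemma}\label{lem:poisson}
For $h\in\cH_\eta$, define the \emph{Poisson solution} $f=\int_0^\infty(T_th-\pi(h))\dd t$.
\begin{enumerate}
\item[\textup{(i)}] The functions $f$ and $f_x$ and all their $z$-derivatives are continuous. For each $z$, the function $f_x(\cdot,z)$ is locally Lipschitz, and for almost every $x$,
\begin{equation}\label{eq:poisson}
\cL f=\pi(h)-h.
\end{equation}
\item[\textup{(ii)}] Let $f_{xx}$ be the version for which \eqref{eq:poisson} holds everywhere. For $k\ge0$,
\[
|\partial_z^kf|+|\partial_z^kf_x|+|\partial_z^kf_{xx}|\le C(1+x^2)V(x)\|h\|_{k+1}.
\]
\item[\textup{(iii)}] If $h$ depends only on $x$ and $|h|\le1$, then $f(0,\cdot)$ and $f_x(0,\cdot)$ extend to entire functions bounded by $C\exp(C|z|^2)$.
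\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:density}
Let $\bar z(x)=\E[Z_\infty\mid D_\infty=x]$. Then $D_\infty$ has the density
\begin{equation}\label{eq:density}
p(x)=p(0)\exp\Bigl(\int_0^xb(y,\bar z(y))\dd y\Bigr),
\end{equation}
so that $P=\Prob(D_\infty>0)\in(0,1)$. For the threshold system with $\delta=0$ and $\beta,\gamma>0$, we have $\HW(\beta+\gamma)<P<\HW(\beta)$.
\end{corollary}

\begin{proof}
For smooth $\psi(x)$ with compact support, It\^o's formula for a primitive of $\psi$ gives $\pi(\psi'+b\psi)=0$. So the law $\nu$ of $D_\infty$ satisfies $\nu'=b(x,\bar z(x))\nu$ in the sense of distributions, which implies \eqref{eq:density}.

For $\gamma>0$, raising $\bar z$ raises $p(x)/p(0)$ for $x<0$ and lowers it for $x>0$. This lowers $P$, strictly so if $\bar z$ is raised on a set of positive measure. When $\delta=0$, the constant functions $0$ and $1$ give $\HW(\beta)$ and $\HW(\beta+\gamma)$. In the threshold system, $\E[\bar z(D_\infty)]=\E[Z_\infty]=\E[g(D_\infty)]=1-P\in(0,1)$, so $\bar z$ equals neither of them almost everywhere.
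\end{proof}

\subsection{An error bound for every profile}

\begin{theorem}\label{thm:tv}
Assume \eqref{eq:stable}. There are $\eta,C,s_0>0$, depending only on $(\beta,\gamma,\delta)$, such that for every Borel $g\colon\R\to[0,1]$ and every $s\ge s_0$,
\begin{equation}\label{eq:tv}
\sum_{n\in\Z}\e^{\eta|n-s|/\sqrt{s}}\,\Bigl|\Prob\bigl(X\seq_\infty=n\bigr)-\Prob\bigl(\lfloor s+\sqrt{s}D_\infty\rfloor=n\bigr)\Bigr|\le\frac{C}{\sqrt{s}}.
\end{equation}
In particular, $|\Prob(W\seq>0)-P|\le C/\sqrt{s}$. For fixed $g$, the law of $(D\seq_\infty,Z\seq_\infty)$ converges weakly to $\pi$.
\end{theorem}

\begin{proof}
Take $\eta=\eta_0$ and $h\in\cH_\eta$ with $\|h\|_3\le1$, and let $f$ be the Poisson solution. Write $O^*(a)$ for a quantity bounded by $Ca(1+|x|)^CV(x)$. Since $f_{xxx}$ need not exist, we do not apply $\cA$ to $f$. Instead, define $F$ on $\eps\Z\times[0,2]$ by
\[
F(0,z)=f(0,z),\qquad F(x,z)-F(x-\eps,z)=\eps f_x(x,z),
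\]
and set $F(x,z)=F(x,2)$ for $z>2$. This is a Riemann sum for $f$, so Lemma~\ref{lem:poisson}(ii) gives $\partial_z^jF=\partial_z^jf+O^*(\eps)$ on the strip for $j\le2$.

Consider a state with $\eps x\le1/2$. Then $z\le3/2$, so a transition to $(x\pm\eps,z+w)$ stays in the strip. As $|w|\le\eps^2$,
\[
F(x\pm\eps,z+w)=F(x\pm\eps,z)+wf_z(x,z)+O^*(\eps^3).
\]
The total transition rate is at most $C\eps^{-2}(1+|x|)$. Summing over the transitions and using Lemma~\ref{lem:local},
\begin{align*}
\cA F&=\lambda\eps\bigl(f_x(x+\eps,z)-f_x(x,z)\bigr)+\eps(\lambda-d)f_x(x,z)+(g_\eps(x)-z)f_z(x,z)+O^*(\eps)\\
&=\frac1\eps\int_x^{x+\eps}\cL f(y,z)\dd y+O^*(\eps).
\end{align*}
In the second step we used that $\lambda\eps^2=1-\beta\eps$, and that $bf_x$ and $f_z$ vary by $O^*(\eps)$ over the cell. By \eqref{eq:poisson},
\begin{equation}\label{eq:stein}
\cA F=\pi(h)-h_\eps(x,z\wedge2)+O^*(\eps).
\end{equation}
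If $\eps x>1/2$, then \eqref{eq:stein} holds as well, since all its terms are $O^*(\eps^{-2})$ and $\eps^{-3}\le(2x)^3$.

By Lemma~\ref{lem:moments}, $|F|$ times the total transition rate has a finite stationary mean, so $\cA F$ has stationary mean zero. The same lemma bounds the mean of the error term, and we obtain
\begin{equation}\label{eq:general}
\bigl|\E[h_\eps(D\seq_\infty,Z\seq_\infty\wedge2)]-\pi(h)\bigr|\le C\eps\|h\|_3,\qquad h\in\cH_\eta.
\end{equation}
To get \eqref{eq:tv}, let $h$ equal $\pm\e^{\eta|n-s|\eps}$ on the cell $[(n-s)\eps,(n-s+1)\eps)$, with the sign of the $n$th difference. Weak convergence follows by taking $h$ smooth with compact support, because $\Prob(Z\seq_\infty>2)\le\Prob(D\seq_\infty>1/\eps)\to0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For the threshold system with $\delta=0$ and any $\beta,\gamma>0$, the total variation distance between $X\seq_\infty$ and $\lfloor s+\sqrt{s}D_\infty\rfloor$ is at least $c/\sqrt{s}$ for large $s$.
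\end{corollary}

\begin{proof}
Let $h(x)=x^--\gamma\ind{x<0}$ and $q_s=\Prob(W\seq=0)$. Here $z'=z$ in \eqref{eq:d} and \eqref{eq:zdrift}. Both drifts have stationary mean zero, so $\E[(D\seq_\infty)^-]=\beta+\gamma\E[Z\seq_\infty]$ and $(1-\beta\eps)q_s=(1+\gamma\eps)\E[Z\seq_\infty]$. Since $q_s\to1-P>0$, for large $s$,
\[
\E[h(D\seq_\infty)]=\beta-\frac{\gamma(\beta+\gamma)q_s\,\eps}{1+\gamma\eps}\le\beta-c\eps.
\]
The same reasoning for \eqref{eq:sde} gives $\E[h(D_\infty)]=\beta$, and rounding $D_\infty$ down to $\eps\Z$ does not decrease $h$. So the two lattice distributions give $h$ means that differ by at least $c\eps$. By \eqref{eq:tv}, the points with $|x|>x_1$ contribute at most half of this amount if $x_1$ is a large constant. The function $h$ is bounded on $[-x_1,x_1]$, and the claim follows.
\end{proof}

\subsection{Corrections of every order}\label{subsec:expansion}

For the rest of Sections~\ref{sec:stationary} and~\ref{sec:delay}, let $g(x)=\ind{x<0}$. Let $\cS$ be the class of functions on the strip whose restrictions to $\{x<0\}$ and $\{x\ge0\}$ extend smoothly to the closed half-strips, with every derivative of order zero or more being $O(\e^{\eta|x|})$ for every $\eta>0$. Differential operators act on the two pieces separately. Brackets $[F]=F(0+,\cdot)-F(0-,\cdot)$ denote the jump across $x=0$.

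If $h\in\cS$, then its Poisson solution $f$ is $C^1$ and belongs to $\cS$. Indeed, Lemma~\ref{lem:poisson} applies for every $\eta\le\eta_0$ and controls all $z$-derivatives of $f$ and $f_x$. On each half-strip the coefficients of $\cL$ are polynomials, so \eqref{eq:poisson} yields the higher $x$-derivatives by induction.

\begin{theorem}\label{thm:expansion}
Consider the threshold system with $\gamma,\delta\ge0$, and assume \eqref{eq:stable}. For every $h\in\cS$ there are numbers $\Lambda_0(h)=\pi(h),\Lambda_1(h),\dots$ such that, for every $n\ge0$ and as $s\to\infty$,
\[
\E[h(D\seq_\infty,Z\seq_\infty)]=\sum_{j=0}^n\Lambda_j(h)\,s^{-j/2}+O\bigl(s^{-(n+1)/2}\bigr).
\]
In particular, \eqref{eq:expansion} holds, and the mean queue length divided by $\sqrt{s}$ has an expansion of the same form.
\end{theorem}

\begin{proof}
In this proof, constants may depend on the test functions and on $n$. The pair $(D\seq,Z\seq)$ is now a Markov chain with $Z\seq\le1$, and
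\begin{align*}
\eps^2\cA F(x,z)&=(1-\beta\eps)\bigl(F(x+\eps,z+\eps^2g(x))-F(x,z)\bigr)\\
&\quad+(1+\gamma\eps)z\bigl(F(x-\eps,z-\eps^2)-F(x,z)\bigr)\\
&\quad+(1-z-\eps x^-+\delta\eps x^+)\bigl(F(x-\eps,z)-F(x,z)\bigr).
\end{align*}
Let $F\in\cS$ be continuous. Each difference involves two points of the same closed half-strip, so it has a Taylor expansion to any order. For $x\ne0$, all three differences use the same half-strip. This produces operators $\cL_0=\cL,\cL_1,\dots$ that map $\cS$ to itself. At $x=0$ both half-strips are used, and the expansion starts with $\eps^{-1}[F_x]$. Collecting the extra terms at $x=0$ into smooth functions $\cB_kF$ of $z$, with $\cB_0F=[F_x]$, we find for every $n\ge1$ that
\begin{equation}\label{eq:taylor}
\cA F=\sum_{k=0}^n\eps^k\bigl(\cL_kF+\eps^{-1}\ind{x=0}\cB_kF\bigr)+O(\eps^nV(x)).
\end{equation}

We therefore prove more than is claimed. For $h\in\cS$ and smooth $\varphi$ on $[0,2]$, we expand
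\[
\Lambda^\eps(h,\varphi)=\E[h(D\seq_\infty,Z\seq_\infty)]+\eps^{-1}\E[\varphi(Z\seq_\infty);\,D\seq_\infty=0].
\]
Let $f$ be the Poisson solution for $h-\cL(x^+\varphi)\in\cS$, and put
\[
F=f-x^+\varphi,\qquad \Lambda_0(h,\varphi)=\pi\bigl(h-\cL(x^+\varphi)\bigr).
\]
Then $F\in\cS$ is continuous, $\cL F=\Lambda_0(h,\varphi)-h$, and $[F_x]=-\varphi$. Taking stationary means in \eqref{eq:taylor}, as Lemma~\ref{lem:moments} permits, gives
\begin{equation}\label{eq:iterate}
\Lambda^\eps(h,\varphi)=\Lambda_0(h,\varphi)+\sum_{k=1}^n\eps^k\Lambda^\eps(\cL_kF,\cB_kF)+O(\eps^n).
\end{equation}
Lemma~\ref{lem:moments} gives $\Lambda^\eps=O(\eps^{-1})$ for every pair, and \eqref{eq:iterate} with $n=1$ improves this to $O(1)$. Suppose that every pair has an expansion with error $O(\eps^j)$. Substituting these expansions in \eqref{eq:iterate} with $n=j+1$ gives an expansion with error $O(\eps^{j+1})$. By induction, every pair has an expansion to all orders, with coefficients
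\begin{equation}\label{eq:recursion}
\Lambda_j(h,\varphi)=\sum_{k=1}^j\Lambda_{j-k}(\cL_kF,\cB_kF),\qquad j\ge1.
\end{equation}
The theorem is the case $\varphi=0$. The two special cases are $h=\ind{x\ge0}$ and $h=x^+$.
\end{proof}

\begin{remark}
The first operators are $\cB_1F=\gamma z[F_x]-\frac12[F_{xx}]$ and
\[
\cL_1F=(g+z)F_{xz}+\tfrac12(\gamma z-\beta-x^-+\delta x^+)F_{xx}-(\beta g+\gamma z)F_z .
\]
If $f$ is the Poisson solution for $\ind{x\ge0}$, then $[f_{xx}]=f_z(0,\cdot)-1$ by \eqref{eq:poisson}. The first correction in \eqref{eq:expansion} is therefore $P_1=\Lambda_0\bigl(\cL_1f,\tfrac12(1-f_z(0,\cdot))\bigr)$.
\end{remark}


\section{Obtaining the limiting delay probability}\label{sec:delay}

We now take the threshold system with $\delta=0$, $\beta>0$ and $\gamma\ge0$. The Poisson solution for $\ind{x\ge0}$ satisfies $\cL f=P-1$ for $x>0$ and $\cL f=P$ for $x<0$. We solve these two equations explicitly and then find $P$ by matching the solutions at $x=0$.

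\subsection{Inner equations}

For $x>0$, the operator $\cL$ maps $z^n\psi(x-\gamma z)$ to $z^n(\psi''-\beta\psi'-n\psi)(x-\gamma z)$. Put $a_n=\sqrt{n+\beta^2/4}-\beta/2$. Then
\[
H_n(x,z)=z^n\e^{-a_n(x-\gamma z)},\quad n\ge0,\qquad \Psi_+(x,z)=\frac{x-\gamma z}{\beta}
\]
satisfy $\cL H_n=0$ and $\cL\Psi_+=-1$.

For $x<0$, put $\kappa=\beta+\gamma$ and $u=1-z$, and define
\begin{equation}
\cK(\theta,z)=\exp\bigl(\kappa\theta-\gamma u\,\theta\log\theta-\theta^2/2\bigr).
\end{equation}
On this half-strip $\cL=\partial_x^2+(\gamma u-x-\kappa)\partial_x-u\partial_u$. Differentiation shows that
\[
\cL\bigl(u^n\theta^{n-1}\e^{\theta x}\cK\bigr)=-\partial_\theta\bigl(u^n\theta^n\e^{\theta x}\cK\bigr),\qquad n\ge0.
\]
Integrating over $\theta$, we see that
\[
H_{-n}(x,z)=u^n\int_0^\infty\theta^{n-1}\e^{\theta x}\cK\dd\theta,\quad n\ge1,\qquad
\Psi_-(x,z)=\int_0^\infty\frac{\e^{\theta x}\cK-\e^{-\theta^2/2}}{\theta}\dd\theta
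\]
satisfy $\cL H_{-n}=0$ and $\cL\Psi_-=1$. On their half-strips, all these functions are smooth with bounded derivatives of every positive order.

The \emph{trace} of a function $F$ on a half-strip is the pair $\tr F=(F(0,\cdot),F_x(0,\cdot))$. The traces $v_n=\tr H_n$ and $\tau_\pm=\tr\Psi_\pm$ are
\begin{equation}\label{eq:traces}
\begin{aligned}
v_n&=z^n\e^{\gamma a_nz}\,(1,-a_n),&\tau_+&=\beta^{-1}(-\gamma z,1),\\
v_{-n}&=(1-z)^n\int_0^\infty\theta^{n-1}\cK(\theta,z)\,(1,\theta)\dd\theta,\quad&
\tau_-&=\int_0^\infty\Bigl(\frac{\cK(\theta,z)-\e^{-\theta^2/2}}{\theta},\,\cK(\theta,z)\Bigr)\dd\theta.
\end{aligned}
\end{equation}

\subsection{Boundary equations}

The traces \eqref{eq:traces} are pairs $\varphi=(\varphi_0,\varphi_1)$ of entire functions that are real on $\R$. On such pairs we use the real inner product
\[
\langle\varphi,\psi\rangle=\frac1{2\pi}\sum_{j=0}^1\int_0^{2\pi}\varphi_j\bigl(\tfrac12+\e^{\ii t}\bigr)\,\overline{\psi_j\bigl(\tfrac12+\e^{\ii t}\bigr)}\dd t,
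\]
with norm $\|\cdot\|$. The matching condition takes the following form, proved in Appendix~\ref{app:series}.

\begin{lemma}\label{lem:series}
There are real numbers $c_n$ such that
\[
(1-P)\tau_+-P\tau_-=\sum_{n\in\Z}c_nv_n,\qquad \|c_{\pm n}v_{\pm n}\|\le\Bigl(\frac{C\log n}{\sqrt n}\Bigr)^n\quad\text{for }n\ge2.
\]
\end{lemma}

Put $\tau=\tau_++\tau_-$. Let $\Gamma_N(\varphi)$ be the determinant of the matrix of inner products between the lists $(v_{-N},\dots,v_N,\varphi)$ and $(v_{-N},\dots,v_N,\tau)$.

\begin{theorem}\label{thm:formula}
Consider the threshold system with $\delta=0$, $\beta>0$ and $\gamma\ge0$. Then $\Gamma_N(\tau)>0$ for all $N\ge0$, and
\[
\lim_{s\to\infty}\Prob(W\seq>0)=P=\lim_{N\to\infty}\frac{\Gamma_N(\tau_+)}{\Gamma_N(\tau)}.
\]
More precisely, there is $C=C(\beta,\gamma)$ such that
\[
\Bigl|P-\frac{\Gamma_N(\tau_+)}{\Gamma_N(\tau)}\Bigr|\le\Bigl(\frac{C\log N}{\sqrt N}\Bigr)^N,\qquad N\ge2.
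\]
\end{theorem}

\begin{proof}
The limit in $s$ is part of Theorem~\ref{thm:tv}. Since $D$ spends no time at zero, It\^o's formula extends by mollification to every $F\in\cS$ of class $C^1$. For such $F$ we have $T_tF-F=\int_0^tT_r\cL F\dd r$ and $\pi(\cL F)=0$.

We first show that the $v_n$ are linearly independent. Suppose that a finite sum $\sum_nb_nv_n$ vanishes. Let $F$ equal $\sum_{n\ge0}b_nH_n$ for $x\ge0$ and $-\sum_{n<0}b_nH_n$ for $x<0$. Then $F\in\cS$ is $C^1$ and $\cL F=0$, so $T_tF=F$, and $F$ is constant by Lemma~\ref{lem:mixing}. The constant is zero, because $F(x,1)=0$ for $x<0$. Now $H_n$ vanishes to order exactly $n$ at $z=0$, and $H_{-n}$ to order exactly $n$ at $z=1$. Hence all $b_n$ are zero.

Next we show that $\tau$ stays away from the span of the $v_n$. Define
\[
\ell(\varphi)=-\pi\bigl(\ind{x>0}\,\cL(\varphi_0+x\varphi_1)\bigr)
=\pi\bigl(\ind{x>0}\{(\beta+\gamma z)\varphi_1+z\varphi_0'+xz\varphi_1'\}\bigr).
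\]
Since $\pi$ is concentrated on $\R\times[0,1]$, Cauchy's formula gives $|\ell(\varphi)|\le C\|\varphi\|$. Let $F$ be one of the functions $H_n$ and $\Psi_\pm$, with trace $\varphi$. If $F$ lives on $x\ge0$, extend $F-\varphi_0-x\varphi_1$ by zero. If $F$ lives on $x\le0$, extend $F$ by $\varphi_0+x\varphi_1$. Both extensions are $C^1$ members of $\cS$, so
\[
\ell(\tr F)=-\pi(\ind{x>0}\cL F)\qquad\text{and}\qquad\ell(\tr F)=\pi(\ind{x<0}\cL F),
\]
respectively. Thus $\ell(v_n)=0$ for all $n$, while $\ell(\tau_+)=P$ and $\ell(\tau_-)=1-P$. Let $\Pi_N$ be the projection onto the orthogonal complement of $v_{-N},\dots,v_N$. Then $\ell(\Pi_N\tau)=\ell(\tau)=1$, so $\|\Pi_N\tau\|\ge1/C$ for all $N$.

By row and column operations, $\Gamma_N(\varphi)$ equals $\langle\Pi_N\varphi,\Pi_N\tau\rangle$ times the positive Gram determinant of $v_{-N},\dots,v_N$. So $\Gamma_N(\tau)>0$. Since $\tau_+-P\tau=(1-P)\tau_+-P\tau_-$, Lemma~\ref{lem:series} gives
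\[
\Bigl|\frac{\Gamma_N(\tau_+)}{\Gamma_N(\tau)}-P\Bigr|
=\frac{|\langle\Pi_N(\tau_+-P\tau),\Pi_N\tau\rangle|}{\|\Pi_N\tau\|^2}
\le C\sum_{|n|>N}\|c_nv_n\|\le\Bigl(\frac{C\log N}{\sqrt N}\Bigr)^N.\qedhere
\]
\end{proof}

\begin{remark}
For $\gamma=0$ we have $\Pi_0\tau_+=(0,1/\beta)$ and $\Pi_0\tau_-=(0,\Phi(\beta)/\phi(\beta))$. The ratio with $N=0$ is then already $\HW(\beta)$.
\end{remark}


\section{Conclusion}\label{sec:conclusion}

Under the scaling \eqref{eq:rates}, a Markovian many-server system with customer slowdown reduces to the two-dimensional diffusion \eqref{eq:sde}, whose second component records recent congestion. When $\beta>0$ or customers abandon, the diffusion describes the stationary number of customers up to an error $O(1/\sqrt{s})$, whatever the profile. For the threshold system of \cite{Selen}, the bounds \eqref{eq:old} are replaced by the value of the limit and an expansion to all orders. Our constants depend on $(\beta,\gamma,\delta)$ in a way that we have not tracked. The results therefore say nothing about regimes in which $\gamma$ grows with $s$, such as a fixed ratio $\muH/\muL>1$.


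\appendix

\section{Proof of Lemma~\ref{lem:mixing}}\label{app:mixing}

By Theorem~\ref{thm:process}(i) and \eqref{eq:lyap}, the Krylov--Bogoliubov argument gives a stationary distribution $\pi$ with $\pi(V)\le K$. By \eqref{eq:memory}, every stationary distribution is concentrated on $\R\times[0,1]$. Uniqueness follows from the convergence estimate, which we prove in four steps.

\medskip\noindent\emph{Step 1: derivatives in $z$.}
Differentiate \eqref{eq:girsanov} $k$ times at $w=0$. This may be done under the expectation, because $M_t$ is Gaussian and $V(D_t)$ is square integrable. We get
\[
\partial_z^kT_th(x,z)=\sum_{j=0}^k\binom kj\e^{-jt}\,\E_{x,z}\bigl[\partial_z^jh(D_t,Z_t)\,\cE_t^{(k-j)}(0)\bigr].
\]
The Hermite polynomial $\cE_t^{(i)}(0)$ has second moment $i!\,\sigma_t^{2i}\le i!\,(\gamma^2/4)^i$. By Cauchy--Schwarz and \eqref{eq:lyap},
\begin{equation}\label{eq:LY}
\|\partial_z^kT_th\|_0\le C\e^{-t}\|\partial_z^kh\|_0+C\|h\|_{k-1},\qquad k\ge1,
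\end{equation}
with $C$ independent of $t$. In particular, $\|T_th\|_k\le C\|h\|_k$ for all $t\ge0$.

\medskip\noindent\emph{Step 2: overlap of paths.}
Say that two laws $\nu,\nu'$ \emph{overlap by} $\alpha$ if $\nu(A)+\nu'(A^c)\ge\alpha$ for all events $A$. Equivalently, they have a common part of mass $\alpha$. We claim that there is $\alpha>0$ with the following property. If $a=(x,z)$ and $a'=(x',z')$ satisfy $V(x)+V(x')<8K$, then for every $t\ge1$ the laws of $(D_r)_{1\le r\le t}$ under $\Prob_a$ and $\Prob_{a'}$ overlap by $\alpha$.

The one-dimensional diffusion with generator $\partial_x^2+b(x,0)\partial_x$ has a positive and jointly continuous transition density \cite[Section~4.11]{ItoMcKean}. Its laws $\nu_x$ and $\nu_{x'}$ at time one therefore overlap by some $\alpha_0>0$, uniformly for $x,x'$ in a bounded set. Its drift differs from that of $D$ by at most $2\gamma$, so Girsanov's theorem and Cauchy--Schwarz give $\nu_x(A)^2\le\e^{2\gamma^2}\Prob_a(D_1\in A)$. Hence the two laws of $D_1$ overlap by $\alpha_1=\e^{-2\gamma^2}\alpha_0^2/2$.

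Next, start from $(y,z)$ and $(y,z+w)$, where $|w|\le2$. By \eqref{eq:girsanov}, the laws of $D$ on any interval $[0,t]$ overlap by
\[
\E[1\wedge\cE_t(w)]\ge\Prob(wM_t\ge w^2\sigma_t^2/2)\ge\Phi(-\gamma/2).
\]
Couple the two processes at time one so that their first components agree with probability at least $\alpha_1$. The Markov property then proves the claim with $\alpha=\alpha_1\Phi(-\gamma/2)$.

\medskip\noindent\emph{Step 3: contraction.}
Put $K_1=4K/\alpha$ and, as in \cite{HM},
\[
\operatorname{osc}(h)=\sup_{a,a'}\frac{|h(a)-h(a')|}{2K_1+V(x)+V(x')}.
\]
After subtracting the constant $\inf_a\{h(a)+\operatorname{osc}(h)(K_1+V(x))\}$ from $h$, we may assume that $|h|\le\operatorname{osc}(h)(K_1+V)$. Take $t\ge1$ so large that $T_tV\le V/4+K$, and write $v=V(x)+V(x')$. If $v\ge8K$, then
\[
|T_th(a)-T_th(a')|\le\operatorname{osc}(h)\Bigl(2K_1+\frac v2\Bigr)\le\frac{K_1+2K}{K_1+4K}\operatorname{osc}(h)(2K_1+v).
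\]
If $v<8K$, replace $Z_t$ by $\widehat Z_t=\int_1^t\e^{-(t-r)}g(D_r)\dd r$. Since $|Z_t-\widehat Z_t|\le2\e^{1-t}$, this changes each expectation by at most $C\e^{-t}\|h_z\|_0$. The variable $h(D_t,\widehat Z_t)$ depends only on $(D_r)_{1\le r\le t}$, so the common part from Step~2 cancels. The two expectations of this variable thus differ by at most
\[
\operatorname{osc}(h)\bigl(2(1-\alpha)K_1+4K\bigr)=(1-\alpha/2)\operatorname{osc}(h)\,2K_1.
\]
Combining the two cases, and applying \eqref{eq:LY} with $k=1$, we find $q<1$ and $C$ such that for all large $t$,
\begin{equation}\label{eq:system}
\begin{aligned}
\operatorname{osc}(T_th)&\le q\operatorname{osc}(h)+C\e^{-t}\|h_z\|_0,\\
\|\partial_zT_th\|_0&\le C\operatorname{osc}(h)+C\e^{-t}\|h_z\|_0.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: iteration.}
As $t\to\infty$, the spectral radius of the coefficient matrix in \eqref{eq:system} tends to $q$. Fix $t$ for which it is less than one, iterate, and use Step~1 for intermediate times. This gives $\operatorname{osc}(T_th)+\|\partial_zT_th\|_0\le C\e^{-ct}\|h\|_1$ for all $t\ge0$. Integrating $T_th(a)-T_th(a')$ against $\pi(\mathrm{d}a')$ proves the lemma for $k=1$.

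For $k\ge2$, apply \eqref{eq:LY} to $T_th-\pi(h)$, with a time $t_1$ such that $C\e^{-t_1}\le1/2$:
\[
\|\partial_z^kT_{t+t_1}h\|_0\le\tfrac12\|\partial_z^kT_th\|_0+C\|T_th-\pi(h)\|_{k-1}.
\]
The lemma follows by induction on $k$. The constants involve $g$ only through $0\le g\le1$.\qed


\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Write $\bar h=h-\pi(h)$. By Lemma~\ref{lem:mixing}, $f\in\cH_\eta$ and $\|f\|_k\le C\|h\|_k$ for $k\ge1$. Also,
\begin{equation}\label{eq:mild}
T_tf-f=-\int_0^tT_r\bar h\dd r.
\end{equation}

\medskip\noindent\emph{Parts \textup{(i)} and \textup{(ii)}.}
Fix $z$, and let $S_t$ be the semigroup of the one-dimensional diffusion with generator $\partial_x^2+b(x,z)\partial_x$. It satisfies \eqref{eq:lyap} and has a continuous transition density. It is symmetric and strongly continuous on $L^2(\varrho)$, where $\varrho(x)=\exp\int_0^xb(y,z)\dd y$. Note that $V\in L^2(\varrho)$.

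Start \eqref{eq:sde} from $(x,z)$ and let $t\le1$. Then $|Z_t-z|\le2t$, so Taylor's formula in $z$ gives
\begin{align*}
f(D_t,Z_t)&=f(D_t,z)+f_z(D_t,z)\int_0^t(g(D_r)-z)\dd r+O(t^2V(D_t)),\\
\bar h(D_t,Z_t)&=\bar h(D_t,z)+O(tV(D_t)).
\end{align*}
On $[0,t]$, the drifts of $D$ and of the one-dimensional diffusion differ by at most $2\gamma t$. The Girsanov density between their laws is therefore $1+O(t^{3/2})$ in $L^2$. Regard $f$, $f_z$ and $\bar h$ as functions of $x$ alone. By Cauchy--Schwarz and \eqref{eq:lyap}, equation \eqref{eq:mild} becomes
\begin{equation}\label{eq:frozen}
S_tf-f=-\int_0^tS_r\bigl(\bar h+(g-z)S_{t-r}f_z\bigr)\dd r+O(t^{3/2}V).
\end{equation}
This has two consequences. First, $|S_tf-f|=O(tV)$, and $S_tf$ is continuous, so $f$ is continuous in $x$. The bounds on its $z$-derivatives make $f$ jointly continuous. Each $\partial_z^kf$ is then continuous too, as a locally uniform limit of difference quotients.

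Second, $(S_tf-f)/t$ converges in $L^2(\varrho)$ to the locally bounded function $\psi=-\bar h-(g-z)f_z$. By symmetry, $\int f(\varrho\varphi')'\dd x=\int\varphi\psi\varrho\dd x$ for all $\varphi\in C^2$ with compact support. Subtracting from $f$ a solution of $(\varrho f_0')'=\varrho\psi$, obtained by integrating twice, leaves a function whose distributional derivative is a multiple of $1/\varrho$. So $f_x$ is locally Lipschitz in $x$, and $f_{xx}+bf_x=\psi$ almost everywhere. This is \eqref{eq:poisson}.

Now $(f_x+bf)_x=\psi+b_xf$. Integrating this identity against $x+1-y$ over $y\in[x,x+1]$ gives, with $z$ suppressed,
\begin{equation}\label{eq:fx}
f_x(x)=f(x+1)-f(x)-(bf)(x)+\int_x^{x+1}\bigl\{(bf)(y)-(x+1-y)(\psi+b_xf)(y)\bigr\}\dd y.
\end{equation}
The right-hand side can be differentiated any number of times in $z$, with continuous results. Since $|b|\le C(1+|x|)$ and $b_x$ is bounded, we obtain $|\partial_z^kf_x|\le C(1+|x|)V\|h\|_{k+1}$. The bound on $\partial_z^kf_{xx}$ follows from $f_{xx}=\psi-bf_x$.

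\medskip\noindent\emph{Part \textup{(iii)}.}
By \eqref{eq:girsanov}, $T_t\bar h(x,w)=\E_{x,0}[\bar h(D_t)\cE_t(w)]$, and the right-hand side is entire in $w$. For complex $w$, the martingale $\cE_t(w)$ has $\E|\cE_t(w)|^2=\e^{|w|^2\sigma_t^2}$. Hence
\[
\E|\cE_t(w)-\cE_{t/2}(w)|^2=\e^{|w|^2\sigma_t^2}-\e^{|w|^2\sigma_{t/2}^2}\le C\e^{-t}\e^{C|w|^2}.
\]
By the Markov property,
\[
T_t\bar h(x,w)=\E_{x,0}\bigl[\bar h(D_t)\bigl(\cE_t(w)-\cE_{t/2}(w)\bigr)\bigr]+\E_{x,0}\bigl[T_{t/2}\bar h(D_{t/2},Z_{t/2})\,\cE_{t/2}(w)\bigr].
\]
Cauchy--Schwarz, Lemma~\ref{lem:mixing} and \eqref{eq:lyap} bound both terms by $C\e^{-ct}V(x)\e^{C|w|^2}$. Integrating over $t$ shows that $f(x,\cdot)$ is entire and bounded by $CV(x)\e^{C|w|^2}$. Cauchy's estimate gives a bound of the same form for $f_z$, and \eqref{eq:fx} transfers both properties to $f_x(0,\cdot)$.\qed


\section{Proof of Lemma~\ref{lem:series}}\label{app:series}

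Let $f\in\cS$ be the Poisson solution for $\ind{x\ge0}$. Put $F_+=f-(1-P)\Psi_+$ on $x\ge0$ and $F_-=f-P\Psi_-$ on $x\le0$. Then $\cL F_\pm=0$. Since $f$ is $C^1$,
\[
(1-P)\tau_+-P\tau_-=\tr F_--\tr F_+.
\]
It suffices to expand each trace with the required bound. In both cases we find a formal series, express its coefficients through dual functionals, and estimate them with Lemma~\ref{lem:poisson}(iii). We write $[z^n]$ and $[u^n]$ for Taylor coefficients at $z=0$ and at $u=1-z=0$.

\medskip\noindent\emph{The half-strip $x\ge0$.}
Suppose that $\cL F=0$, that $F$ has the smoothness and growth required in $\cS$, and that its Taylor coefficients in $z$ of order less than $n$ vanish. Then $\psi=[z^n]F$ solves $\psi''-\beta\psi'-n\psi=0$. The growth condition excludes $\e^{(a_n+\beta)x}$, so $\psi$ is a multiple of $\e^{-a_nx}=[z^n]H_n$. By induction, there are real $c_n^+$ with
\[
\tr F_+-\sum_{m=0}^nc_m^+v_m=O(z^{n+1})\qquad\text{for all }n\ge0.
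\]
Define
\[
\omega_n(\varphi)=\frac1{2a_n+\beta}\,[z^n]\Bigl\{\e^{-\gamma a_nz}\bigl((a_n+\beta+\gamma z)\varphi_0-\varphi_1\bigr)\Bigr\}.
\]
Then $\omega_n(v_n)=1$. For $m<n$, put $k=n-m$ and $a=a_n-a_m$. Since $a_j^2+\beta a_j=j$, we have $a_n+a_m+\beta=k/a$, and so
\[
(2a_n+\beta)\,\omega_n(v_m)=\frac ka\,\frac{(-\gamma a)^k}{k!}+\gamma\,\frac{(-\gamma a)^{k-1}}{(k-1)!}=0.
\]
Hence $c_n^+=\omega_n(\tr F_+)$. Since $a_n\le\sqrt n$, Cauchy's estimate on $|z|=\sqrt n$ and Lemma~\ref{lem:poisson}(iii) give $|c_n^+|\le(C/\sqrt n)^n$ for $n\ge1$. On $|z|\le2$ we have $|v_n|\le C^n$. So $\sum_nc_n^+v_n$ converges uniformly on this disc, with terms bounded by $(C/\sqrt n)^n$. It has the same Taylor series as $\tr F_+$ and therefore equals $\tr F_+$.

\medskip\noindent\emph{The half-strip $x\le0$.}
Now the first non-vanishing coefficient $\psi=[u^n]F$ solves $\psi''-(x+\kappa)\psi'-n\psi=0$. Put $I_j(y)=\int_0^\infty\theta^j\e^{\theta y-\theta^2/2}\dd\theta$. For $n\ge1$, the solutions are spanned by $I_{n-1}(x+\kappa)=[u^n]H_{-n}$ and $I_{n-1}(-x-\kappa)$. The latter grows faster than any exponential as $x\to-\infty$. For $n=0$, every non-constant solution grows in this way. Hence there are real $c_n^-$ with
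\[
\tr F_--\sum_{m=0}^nc_m^-v_{-m}=O(u^{n+1})\qquad\text{for all }n\ge0,
\]
where $v_0=(1,0)$. For $n\ge1$, using the principal logarithm, define
\[
\omega_{-n}(\varphi)=[u^n]\,\frac1{2\pi\ii}\int_{\operatorname{Re}\zeta=\sqrt n}\frac{\varphi_1+(\zeta-\kappa+\gamma u)\varphi_0}{\zeta^n\,\cK(\zeta,z)}\dd\zeta .
\]
The integrand has Gaussian decay along the contour. We claim that $\omega_{-n}(v_{-m})=\ind{m=n}$ for $0\le m\le n$.

For $m=0$, the coefficient of $u^n$ in the integrand is the $\zeta$-derivative of $(\gamma\log\zeta)^n\e^{\zeta^2/2-\kappa\zeta}/n!$, so the integral vanishes. For $1\le m\le n$, put
\[
k=n-m,\qquad\Delta=\zeta\log\zeta-\theta\log\theta,\qquad \Omega=\e^{\kappa(\theta-\zeta)+(\zeta^2-\theta^2)/2}.
\]
Extracting the coefficient gives
\begin{equation}\label{eq:double}
\omega_{-n}(v_{-m})=\frac{\gamma^k}{2\pi\ii\,k!}\int_{\operatorname{Re}\zeta=\sqrt n}\int_0^\infty\theta^{m-1}\zeta^{-n}\bigl\{(\theta+\zeta-\kappa)\Delta^k+k\Delta^{k-1}\bigr\}\,\Omega\dd\theta\dd\zeta.
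\end{equation}
If $k\ge1$, the function $\Theta=\theta^{m-1}\zeta^{-n}\Delta^k\Omega/(\zeta-\theta)$ has a removable singularity at $\zeta=\theta$. The operator $\theta\partial_\theta+\zeta\partial_\zeta$ maps $\Delta$ to $\Delta+\zeta-\theta$, and $\Omega$ to $(\zeta-\theta)(\theta+\zeta-\kappa)\Omega$. The integrand in \eqref{eq:double} therefore equals $\partial_\theta(\theta\Theta)+\partial_\zeta(\zeta\Theta)$. All boundary terms vanish, including the one at $\theta=0$ because $m\ge1$, so the integral is zero.

If $k=0$, write $I_j=I_j(\kappa)$ and $J_j=(2\pi\ii)^{-1}\int\zeta^{-j}\e^{\zeta^2/2-\kappa\zeta}\dd\zeta$, where the integral is over any vertical line in the right half-plane. Then \eqref{eq:double} equals $w_n=I_nJ_n+I_{n-1}(J_{n-1}-\kappa J_n)$. Integration by parts gives $J_{n-1}-\kappa J_n=nJ_{n+1}$ and $I_{n+1}-\kappa I_n=nI_{n-1}$, so that
\[
w_{n+1}=I_nJ_n+nI_{n-1}J_{n+1}=w_n.
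\]
Further, $I_1-\kappa I_0=1$, $I_0=\Phi(\kappa)/\phi(\kappa)$, $J_0=\phi(\kappa)$ and $J_1=1-\Phi(\kappa)$. Thus $w_1=J_1+I_0J_0=1$. This proves the claim, and so $c_n^-=\omega_{-n}(\tr F_-)$.

It remains to estimate $c_n^-$. Let $n\ge2$ and $R=\sqrt n/\log n$. If $\operatorname{Re}\zeta>0$ and $|\zeta|=r\sqrt n$, then
\begin{equation}\label{eq:log}
\gamma R\,|\zeta\log\zeta|\le Cnr(1+|\log r|)\le|\zeta|^2/4+Cn.
\end{equation}
For $|u|=R$ and $\zeta=\sqrt n+\ii t$, this gives $|\cK(\zeta,z)|^{-1}\le C^n\e^{-t^2/4}$. Applying \eqref{eq:log} to real $\zeta=\theta$, together with $|\e^w-1|\le|w|\e^{|w|}$, gives $|\tau_-|\le C^n$ on $|u|=R$. By Lemma~\ref{lem:poisson}(iii), the same bound holds for $\tr f$, and hence for $\tr F_-$. Cauchy's estimate now yields
\[
|c_n^-|\le C^nR^{-n}n^{-n/2}=(C\log n/n)^n.
\]
On $|u|\le2$ we have $|v_{-n}|\le C2^n\int_0^\infty\theta^{n-1}(1+\theta)\e^{-\theta^2/4}\dd\theta\le(C\sqrt n)^n$. So $\sum_nc_n^-v_{-n}$ converges uniformly on this disc, with terms bounded by $(C\log n/\sqrt n)^n$, and its sum is $\tr F_-$.

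Both discs contain the circle $|z-\frac12|=1$ that defines the norm, and the lemma follows.\qed


\begin{thebibliography}{99}\small

\bibitem{BakhtinMattingly}
Y.~Bakhtin and J.C.~Mattingly.
Stationary solutions of stochastic differential equations with memory and stochastic partial differential equations.
\emph{Communications in Contemporary Mathematics}, 7:553--582, 2005.

\bibitem{BD}
A.~Braverman and J.G.~Dai.
Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems.
\emph{Annals of Applied Probability}, 27:550--581, 2017.

\bibitem{BDFang}
A.~Braverman, J.G.~Dai, and X.~Fang.
High-order steady-state diffusion approximations.
arXiv:2012.02824, 2020.

\bibitem{BDF}
A.~Braverman, J.G.~Dai, and J.~Feng.
Stein's method for steady-state diffusion approximations: an introduction through the Erlang-A and Erlang-C models.
\emph{Stochastic Systems}, 6:301--366, 2016.

\bibitem{BrillPosner}
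P.H.~Brill and M.J.M.~Posner.
A two server queue with nonwaiting customers receiving specialized service.
\emph{Management Science}, 27:914--925, 1981.

\bibitem{Chan}
C.W.~Chan, V.F.~Farias, and G.J.~Escobar.
The impact of delays on service times in the intensive care unit.
\emph{Management Science}, 63:2049--2072, 2017.

\bibitem{DAuria}
B.~D'Auria, I.J.B.F.~Adan, R.~Bekker, and V.~Kulkarni.
An $M/M/c$ queue with queueing-time dependent service rates.
\emph{European Journal of Operational Research}, 299:566--579, 2022.

\bibitem{Dong}
J.~Dong, P.~Feldman, and G.B.~Yom-Tov.
Service systems with slowdowns: potential failures and proposed solutions.
\emph{Operations Research}, 63:305--324, 2015.

\bibitem{EK}
S.N.~Ethier and T.G.~Kurtz.
\emph{Markov Processes: Characterization and Convergence}.
Wiley, 1986.

\bibitem{Gurvich}
I.~Gurvich.
Diffusion models and steady-state approximations for exponentially ergodic Markovian queues.
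\emph{Annals of Applied Probability}, 24:2527--2559, 2014.

\bibitem{HM}
M.~Hairer and J.C.~Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

\bibitem{HMS}
M.~Hairer, J.C.~Mattingly, and M.~Scheutzow.
Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations.
\emph{Probability Theory and Related Fields}, 149:223--259, 2011.

\bibitem{HalfinWhitt}
S.~Halfin and W.~Whitt.
Heavy-traffic limits for queues with many exponential servers.
\emph{Operations Research}, 29:567--588, 1981.

\bibitem{ItoMcKean}
K.~It\^o and H.P.~McKean.
\emph{Diffusion Processes and their Sample Paths}.
Springer, 1965.

\bibitem{JLS}
A.J.E.M.~Janssen, J.S.H.~van Leeuwaarden, and J.~Sanders.
Scaled control in the QED regime.
arXiv:1307.1361, 2013.

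\bibitem{JLZ}
A.J.E.M.~Janssen, J.S.H.~van Leeuwaarden, and B.~Zwart.
Refining square-root safety staffing by expanding Erlang C.
\emph{Operations Research}, 59:1512--1522, 2011.

\bibitem{PerryYu}
O.~Perry and L.~Yu.
Infinite-delay SFDE limit of many-server queues with positively dependent service and patience times.
arXiv:2612.35326, 2026.

\bibitem{Selen}
J.~Selen, I.J.B.F.~Adan, V.G.~Kulkarni, and J.S.H.~van Leeuwaarden.
The snowball effect of customer slowdown in critical many-server systems.
arXiv:1502.02856, 2015.

\bibitem{TalayTubaro}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential equations.
\emph{Stochastic Analysis and Applications}, 8:483--509, 1990.

\bibitem{YuPerry}
L.~Yu and O.~Perry.
Many-server heavy-traffic limits for queueing systems with perfectly correlated service and patience times.
arXiv:2008.12890, 2020.

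\bibitem{Zvonkin}
A.K.~Zvonkin.
A transformation of the phase space of a diffusion process that removes the drift.
\emph{Mathematics of the USSR-Sbornik}, 22:129--149, 1974.

\end{thebibliography}

\end{document}
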